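# The Price of Detecting Convergence in Online Serving with a Warm-Started Small Model

Claude

*Autonomous unpublished manuscript*

## Abstract

For online serving with costly small-model adaptation, Anonymous (2027) states a regret bound of $\widetilde O(\sqrt{KT})+O(B^\star)+O(K\omega)$. Here $K$ is the number of clusters, $B^\star$ is the optimal number of fine-tuning updates, and $\omega$ is the window of a convergence detector. We determine how far this bound can be improved on *warm* instances, where learning curves are convex and the small model starts out no worse than the large one. For $K\le T^{1/3}$ and known cluster sizes, the minimax regret subject to $B^\star\le B$ is
$$\min\{KB,\ B^{1/2}(KT)^{1/4},\ K^{1/3}T^{2/3}\}$$
up to one logarithmic factor. On warm instances, the term $K\omega$ can be removed at a logarithmic price by pausing training and learning from served requests. In contrast, any rule that decides from training feedback alone must add $\Omega(K^{1/3}T^{2/3})$ to an $O(B^\star)$ guarantee.

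## 1 Introduction

A system that fine-tunes a small model while serving requests must decide when to stop training. Anonymous (2027), henceforth the source paper, formalizes this problem. It gives a linear worst-case lower bound and a lower bound of $\Omega(\sqrt{KT}+B)$ when at most $B$ updates are useful.

Those lower bounds concern whether the small model is, or will become, better than the large one. They do not explain the detection term $K\omega$ in the upper bound. We isolate detection by studying warm instances: the curves are convex, and the small model is at least as good as the large one from the start. The source paper observes such a start on the easiest cluster of its MATH experiment.

A learner can check for convergence in two ways. It can continue training and read the validation signal, at the risk of overshooting. It can also pause and observe the small model on live requests, which postpones any remaining improvement. We find the optimal balance.

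Our contributions are listed below. All concern warm instances, and the lower bounds assume $K\le T^{1/3}$.

- **Minimax regret.** With known cluster sizes, we determine the budgeted minimax regret within a factor $O(\log T)$. Its middle regime is the *geometric mean* of $\sqrt{KT}$ and $B$, in place of their sum. Without a budget, the regret is $\Theta(K^{1/3}T^{2/3}\log^{1/3}(T/K))$.
- **Adaptive guarantees.** For $\gamma$ up to order $\sqrt{T/K}$, a bound $A+\gamma B^\star$ requires $A=\Omega(\min\{\sqrt{KT}/\gamma,\ K^{1/3}T^{2/3}\})$. With known cluster sizes, this is attainable up to logarithms.
- **The detection term.** Regret $\widetilde O(\sqrt{KT}+B^\star)$ is attainable without knowing the cluster sizes. No algorithm whose training decisions ignore serving feedback attains it. The source paper's algorithm is of that kind.
- **Unknown traffic.** If $K\ge2$ and cluster sizes are unknown, a term linear in $B$ is necessary, and we again obtain the minimax rate up to logarithms.

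### 1.1 Related Work

**Improving models.** The source paper's two-window detector follows Xia et al. (2024). For rising rested bandits, Fiandri et al. (2024) obtain a $T^{2/3}$ lower bound from linear-then-flat curves, and Amichay & Mansour (2025) obtain $\widetilde\Theta(K^{3/5}T^{4/5})$ for $K$ arms with linear curves. In these models every observation of an arm advances its curve, so pausing to measure is impossible. Digalakis et al. (2025) obtain $O(T^{2/3}\sqrt{\log T})$ regret for an irreversible switch to a model with a power-law learning curve.

**Monotone actions.** Chen (2021) and Jia et al. (2021) prove a $\widetilde\Theta(T^{3/4})$ rate for unimodal Lipschitz bandits whose actions move in one direction. We borrow two ideas from this work: hard instances that branch from a common curve, and stopping by comparison with the best earlier confidence bound. In our problem, moving takes time and gives feedback, and the objective can fall arbitrarily steeply. We also seek bounds that depend on the location of its minimum.

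**Other techniques.** Regret frontiers are studied by Lattimore (2015) and Hadiji (2019). The logarithm in Theorem 1 comes from the false-alarm argument of quickest detection (Lai, 1998). Theorem 4 is a ski-rental argument (Karlin et al., 1994). We use no theorem of the source paper.

## 2 Problem Setup

A fixed sequence of $T$ requests arrives, each labelled with one of $K$ clusters. Cluster $k$ receives $T_k$ requests. Traffic is *known* if the learner is told $T_1,\dots,T_K$ in advance.

### 2.1 Feedback and Loss Model

The *state* $n$ of a cluster is the number of updates it has received. On a request from cluster $k$, the learner takes one of three actions.

| Action | Mean loss | Further effect |
|---|---|---|
| $L$ (large model) | $\ell_k$ | none |
| $m$ (small model) | $M_k(n)$ | none |
| $F$ (fine-tune) | $\ell_k+c$ | the state becomes $n+1$, and a validation value $Y_{n+1}$ with mean $M_k(n+1)$ is observed |

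The learner observes the loss of its action. All observations have independent, centered, 1-sub-Gaussian noise. The cost $c\in(0,1]$ is fixed.

An instance is **warm** if every $M_k:\mathbb Z_{\ge0}\to[0,1]$ is nonincreasing and convex, and $M_k(0)\le\ell_k\le1$. Convexity covers the linear-then-flat curves analyzed in the source paper.

An algorithm is **validation-driven** if its decisions whether to play $F$ depend only on cluster labels, internal randomness, and feedback from earlier $F$ rounds. Algorithm 1 of the source paper is validation-driven.

### 2.2 Benchmark and Regret

On a warm instance, the source paper's oracle minimizes
$$J_k(x)=x(\ell_k+c)+(T_k-x)M_k(x),\qquad x\in\{0,\dots,T_k\},$$
for each cluster. Let $N_k^\star$ be the smallest minimizer and $B^\star=\sum_kN_k^\star$. The regret $\mathrm{Reg}$ is the expected total loss minus $\sum_kJ_k(N_k^\star)$.

We write $\mathcal W$ for the warm instances and $\mathcal W_B$ for those with $B^\star\le B$. For $a\ge0$, put $\overline a=\max\{a,1\}$ and $\underline a=\min\{a,1\}$.

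## 3 Lower Bound

Throughout this section, $K$ divides $T$ and $H=T/K\ge\max\{K^2,H_0\}$, where $H_0$ is a sufficiently large absolute constant. The symbol $\kappa$ denotes positive constants depending only on $c$.

All hard instances have linear-then-flat curves, standard Gaussian noise, and $\ell_k=M_k(0)=1$. In Theorems 1–3, requests arrive in round-robin order, and the learner may know this.

### 3.1 Worst-Case Minimax Lower Bound

**Theorem 1.** *Every algorithm satisfies*
$$\sup_{\mathcal W}\mathrm{Reg}\ge\kappa K^{1/3}T^{2/3}\log^{1/3}(T/K).$$

### 3.2 Budgeted Minimax Lower Bound

Consider a curve that falls with slope about $1/H$ for at most $b$ updates. To limit overshoot to $d$, the learner must confirm progress in every block of $d$ updates. This takes about $H^2/d^2$ observations, and validation supplies only $d$. Hence the learner must pause if $d\ll H^{2/3}$.

Each paused request is served by a model about $b/H$ worse than the final one. Over $b/d$ blocks, the pauses cost about $b^2H/d^3$. Balancing this against $d$ suggests regret $b^{1/2}H^{1/4}$ per cluster.

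**Theorem 2.** *For every $B\ge1$, every algorithm satisfies*
$$\sup_{\mathcal W_B}\mathrm{Reg}\ge\kappa\Psi(B),\qquad \Psi(B)=\min\{KB,\ B^{1/2}(KT)^{1/4},\ K^{1/3}T^{2/3}\}.$$

### 3.3 Lower Bound for Adaptive Guarantees

**Theorem 3.** *Let $0\le\gamma\le\sqrt H/128$. Suppose an algorithm has $\mathrm{Reg}\le A+\gamma B^\star$ on all warm linear-then-flat instances.*

*(a) Then $A\ge\kappa\min\{\sqrt{KT}/\gamma,\ K^{1/3}T^{2/3}\}$.*

*(b) If the algorithm is validation-driven, then $A\ge\kappa K^{1/3}(T/\overline\gamma)^{2/3}$.*

Suppose the source paper's window and threshold are chosen independently of the curves. By (b), its stated guarantee can then hold on these instances only if $\omega=\Omega((T/K)^{2/3})$. In that case $K\omega$ is polynomially larger than $\sqrt{KT}$.

### 3.4 Lower Bound for Unknown Traffic

**Theorem 4.** *If traffic is unknown, $K\ge2$ and $1\le B\le T$, then every algorithm satisfies $\sup_{\mathcal W_B}\mathrm{Reg}\ge\kappa B$.*

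## 4 Algorithm

We treat clusters separately. Drop the index $k$ and write $H=T_k$. Let $\beta=2\ln(H+2)$, and let $S_x$ be the sum of the observed losses in the first $x$ rounds of type $F$. Every procedure ends when the cluster's requests run out.

### 4.1 Detection by Serving

Algorithm 1 trains until it can certify that the tilted objective $J(x)+ax$ has passed its minimum. It then halves the tilt $a$. Large tilts need only short pauses, so the algorithm moves quickly where the curve is steep. Its checkpoints also grow further apart, which keeps the cost of pausing linear in $N^\star$.

Given $\gamma>0$, let $\Lambda$ be the least positive integer with $2^\Lambda\gamma\ge H$. Set
$$d=\left\lceil\frac{20\sqrt{\beta\Lambda H}}{\gamma}\right\rceil,\quad q=\left\lceil\frac{36\Lambda}{\underline\gamma}\right\rceil,\quad d_i=2^{\lfloor i/q\rfloor}d,\quad x_0=0,\quad x_{i+1}=x_i+d_i .$$

> **Algorithm 1: Fine-tuning with pauses** (if $H<4$, always play $m$)
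>
> Set $a=2^{\Lambda-1}\gamma$ and $U=+\infty$. For $i=0,1,2,\dots$:
>
> 1. Play $F$ until the state is $\min\{x_i,\lceil H/2\rceil\}$. If the state is $\lceil H/2\rceil$, commit.
> 2. Set $\rho_i=\overline a\,d_i$ and $\sigma_i=8\beta H^2/\rho_i^2$. *Pause*: play $m$ for $\lceil\sigma_i\rceil$ rounds, and let $\widehat M_i$ be the average observed loss.
> 3. Set $V_i=S_{x_i}+(H-x_i)\widehat M_i+ax_i$.
> 4. If $V_i-\rho_i\le U$, call checkpoint $i$ *passed* and set $U\leftarrow\min\{U,V_i+\rho_i\}$.
> 5. Otherwise the current *stage* ends. If $a=\gamma$, commit. If not, set $a\leftarrow a/2$ and $U\leftarrow+\infty$.
>
> To *commit* is to play $m$ in all remaining rounds.

For unknown traffic, split each cluster's requests into epochs of lengths $1,2,4,\dots$. In each epoch, restart Algorithm 1 from the current model, with the epoch length as $H$.

### 4.2 Detection by Validation

For large budgets we use the following **block rule**. Put $w=\lceil(\beta H^2)^{1/3}\rceil$, and let block $i$ consist of the states $(i-1)w+1,\dots,iw$. Train continuously. After block $i$, compute the average $\widehat J_i$ of $S_n+(H-n)Y_n$ over its states $n$. Commit as soon as $\widehat J_i>\widehat J_j+6w$ for some $j<i$.

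### 4.3 Regret Analysis

**Theorem 5.** *For $T\ge2$, the following hold on every warm instance, with any arrival sequence and with absolute constants.*

*(a) With known traffic and $\gamma\ge1/T$, Algorithm 1 has*
$$\mathrm{Reg}\le O\big(K\log T+\gamma^{-1}\sqrt{KT}\log^2T\big)+26\gamma B^\star .$$

*(b) With known traffic, the block rule has $\mathrm{Reg}=O\big(K^{1/3}T^{2/3}\log^{1/3}(2+T/K)\big)$.*

*(c) With unknown traffic and $\gamma\ge1$, Algorithm 1 with restarts has*
$$\mathrm{Reg}=O\big(K\log^2T+\gamma^{-1}\sqrt{KT}\log^2T+\gamma B^\star\log T\big).$$

*Proof sketch.* Algorithm 1 has three sources of regret.

**Stopping early.** The last stage certifies that each further update saves at most $\gamma$, so stopping early costs at most $\gamma N^\star$.

**Stopping late.** Beyond $N^\star$, each stage raises $J$ by at most a constant times the largest checkpoint spacing.

**Pausing.** During the stage with tilt $a$, the slope of $M$ is $O(\overline a/H)$, while pause lengths scale as $\overline a^{-2}d_i^{-2}$. The resulting series is summable.

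Appendix B gives the complete proof. □

**Corollary 1.** *Assume the conditions on $K$ and $T$ from Section 3, and let $1\le B\le T$.*

1. *With known traffic, the minimax regret over $\mathcal W$ is $\Theta(K^{1/3}T^{2/3}\log^{1/3}(T/K))$.*
2. *With known traffic, the minimax regret over $\mathcal W_B$ lies between $\kappa\Psi(B)$ and $O(\Psi(B)\log T)$.*
3. *With known traffic, Theorem 3(a) is attained on $\mathcal W$ within a factor $O(\log^2T)$.*
4. *With unknown traffic and $K\ge2$, the minimax regret over $\mathcal W_B$ is $\widetilde\Theta\big(B+\min\{KB,B^{1/2}(KT)^{1/4}\}\big)$.*

For example, take $K=1$ and $B=T^{3/4}$. The expression $\sqrt{KT}+B$ has order $T^{3/4}$, whereas the minimax regret on warm instances is $\widetilde\Theta(T^{5/8})$.

## 5 Conclusion

On warm instances, detecting convergence has its own minimax rate, with three regimes. Serving feedback is necessary and sufficient to remove the window term from the source paper's guarantee, up to logarithms. With known traffic, the dependence on the budget can also be made sublinear. Our upper bounds do not cover clusters where the small model starts behind the large one. The factor $\log T$ in Corollary 1(2) remains open.

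## A Lower Bound Proofs

### A.1 Preliminaries

Consider one warm cluster with $H$ requests. Write
$$v(x)=M(x)-M(x+1),\qquad g(x)=\ell+c-M(x)\in[c,2],\qquad J^\star=J(N^\star).$$
For $0\le x<H$,
$$\delta(x):=J(x+1)-J(x)=g(x)-(H-x-1)v(x).\tag{1}$$
Since $v$ is nonnegative and nonincreasing, $\delta$ is nondecreasing. It takes values in $[-H,2]$.

Let $N$ be the learner's final state, and let $n_t$ and $\mu_t$ be its state and mean loss in round $t$. The realized regret $r=\sum_t\mu_t-J^\star$ satisfies
$$r=J(N)-J^\star+\sum_{t\text{ not of type }F}\big(\mu_t-M(N)\big).\tag{2}$$
Each summand is at least $M(n_t)-M(N)\ge0$. In particular, every cluster has nonnegative regret.

The *ramp* $(\alpha,\tau)$ is the cluster with $\ell=1$ and $M(n)=1-\alpha\min\{n,\tau\}$. It is *flat* if $\tau=0$.

**Lemma 1 (Regret on a ramp).** *Suppose $\alpha\ge4c/H$, $\tau\le H/4$ and $\alpha\tau\le1$. Let $X$ count the rounds not of type $F$ at states at most $\tau/2$. Then $\tau$ is the unique minimizer of $J$, and*
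$$r\ge\frac{\alpha H}4(\tau-N)_++c(N-\tau)_+,\qquad r\ge\frac{\alpha\tau}{16}X.$$

*Proof.* For $x<\tau$, (1) gives $\delta(x)=c-\alpha(H-2x-1)\le-\alpha H/4$. For $x\ge\tau$, it gives $\delta(x)\ge c$. This identifies the minimizer and, with (2), proves the first inequality.

If $N\ge3\tau/4$, each round counted by $X$ contributes at least $\alpha\tau/4$ to (2). Otherwise the first inequality gives $r\ge\alpha H\tau/16\ge\alpha\tau X/16$. □

We use the following standard facts (Lattimore & Szepesvári, 2020, Chapters 14–15). With unit Gaussian noise, the KL divergence between two laws of a history, stopped at a bounded stopping time, is half the expected sum of squared differences between the means of its observations. If this divergence is $D$ and an event has probabilities $p$ and $p'$ under the first and second law, then
$$|p-p'|\le\sqrt{D/2},\qquad D\ge\mathrm{kl}(p,p')\ge p\ln(1/p')-\ln2 .$$
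The binary divergence $\mathrm{kl}$ is jointly convex.

Finally, suppose the curves of all clusters other than $k$ are fixed, or drawn independently of cluster $k$. By simulating them, a $K$-cluster algorithm induces a randomized algorithm for cluster $k$. The induced algorithm is validation-driven if the original is.

### A.2 An Unknown Convergence Point

**Lemma 2.** *Let $b\le H/4$ and $d$ be positive integers satisfying*
$$\frac{d^2}{b^2}+\frac{d^4}{b^2H}<\exp\Big(-18-\frac{32d^3}{H^2}\Big).\tag{3}$$
*Then every algorithm has $\sup_{\mathcal W_{Kb}}\mathrm{Reg}\ge cKd/32$.*

*Proof.* Condition (3) implies $d\le b/4$. Put
$$\alpha=4c/H,\qquad Q=\lfloor b/(2d)\rfloor\ge b/(4d),\qquad \tau_j=(j-1)d\quad(1\le j\le Q).$$
Draw the clusters independently. Each is the ramp $(\alpha,b)$ with probability $1/2$, and otherwise the ramp $(\alpha,\tau_j)$ with $j$ uniform. By Lemma 1, every outcome has $B^\star\le Kb$. It suffices to show that every single-cluster algorithm has Bayes regret at least $cd/32$.

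Suppose not. Write $\mathbb P$ for the law under $(\alpha,b)$ and $\mathbb P_j$ for the law under $(\alpha,\tau_j)$. Then $\mathbb Er\le cd/16$ and $Q^{-1}\sum_j\mathbb E_jr\le cd/16$. Lemma 1, with $X$ defined for $\tau=b$, gives
$$\mathbb P(N<b/2)\le\frac d{8b},\qquad\mathbb EX\le\frac{Hd}{4b},\qquad\frac1Q\sum_j\mathbb P_j(N\ge\tau_j+d)\le\frac1{16}.\tag{4}$$

Let $X_j$ count the $m$ rounds at states in $[\tau_j,\tau_j+d)$, and put $s=\lceil H^2/d^2\rceil$. Define
$$E_j=\{\tau_j\le N<\tau_j+d\}\cup\{X_j\ge s\}.$$
On $E_j$, the learner either ends in the $j$th interval or makes a long pause there.

**The events are rare on the long ramp.** The intervals are disjoint and lie below $b/2$. By Markov's inequality and (4),
$$p':=\frac1Q\sum_j\mathbb P(E_j)\le\frac{4d}b\Big(\frac d{8b}+\frac{Hd}{4bs}\Big)\le\frac{d^2}{b^2}+\frac{d^4}{b^2H}.$$

**They are likely on the short ramps.** The curves under $\mathbb P_j$ and $\mathbb P$ agree up to state $\tau_j$. Hence $\mathbb P_j(N\ge\tau_j)=\mathbb P(N\ge\tau_j)\ge31/32$. By (4),
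$$p:=\frac1Q\sum_j\mathbb P_j(E_j)\ge\frac{31}{32}-\frac1{16}\ge\frac12 .$$

**They are decided with little information.** Stop the history when the state reaches $\tau_j+d$, when the running count $X_j$ reaches $s$, or at the horizon, whichever comes first. The stopped history determines $E_j$. At most $s+d$ of its observations have different means under $\mathbb P_j$ and $\mathbb P$, and each difference is at most $\alpha d$. Its divergence is therefore at most
$$\tfrac12(s+d)(\alpha d)^2\le8+16d^3/H^2 .$$

Averaging over $j$ and using convexity of $\mathrm{kl}$ gives $\frac12\ln(1/p')-\ln2\le8+16d^3/H^2$. Thus $p'\ge\exp(-18-32d^3/H^2)$, which contradicts (3). □

### A.3 A Few Clusters with Small Gains

**Lemma 3.** *Let $b\ge1$ be an integer and $\varepsilon=1/(2\sqrt H)$. For a validation-driven algorithm, one may instead take $\varepsilon=1/(2\sqrt b)$. Put $G=\varepsilon H$ and suppose $4b\le G$. Let $R_u$ be the algorithm's largest regret over round-robin instances with $u$ ramps $(\varepsilon/b,b)$ and $K-u$ flat clusters. These instances have $B^\star=ub$, and for $1\le u\le K$,*
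$$\frac{2R_{u-1}}{cb(K-u+1)}+\frac{8R_u}{uG}\ge\frac34.\tag{5}$$

*Proof.* The condition $4b\le G$ ensures that Lemma 1 applies. For one cluster, use subscript $0$ for the flat curve and $1$ for the ramp. Then
$$\mathbb E_0r\ge\frac{cb}2\,\mathbb P_0(N\ge b/2),\qquad\mathbb E_1r\ge\frac G8\,\mathbb P_1(N<b/2).$$

Each round gives at most one observation of $M$. For the first choice of $\varepsilon$, the divergence is thus at most $H\varepsilon^2/2=1/8$.

For the second choice, keep only the decisions whether to train and the feedback from $F$ rounds. Stop at state $\lceil b/2\rceil$ or at the horizon. For a validation-driven algorithm, this process does not depend on the omitted observations. It determines whether $N\ge b/2$, and its divergence is at most $b\varepsilon^2/2=1/8$.

In both cases $\mathbb P_0(N\ge b/2)+\mathbb P_1(N<b/2)\ge3/4$, so
$$\frac{2\,\mathbb E_0r}{cb}+\frac{8\,\mathbb E_1r}G\ge\frac34 .$$
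Apply this to cluster $k$ when the other ramps form a set $I$ of size $u-1$, and average over all pairs $(I,k)$ with $k\notin I$. Since cluster regrets are nonnegative, the averages of $\mathbb E_0r$ and $\mathbb E_1r$ are at most $R_{u-1}/(K-u+1)$ and $R_u/u$, respectively. □

### A.4 Proof of Theorem 1

Take $b=\lfloor H/4\rfloor$ and $d=\lfloor(H^2\ln H/200)^{1/3}\rfloor$. The left side of (3) is $O(H^{-1/3}\ln^{4/3}H)$, and the right side is at least $e^{-18}H^{-0.16}$. So (3) holds for $H\ge H_0$, and Lemma 2 gives the claim. □

### A.5 Proof of Theorem 2

Note that $\sqrt{KT}=K\sqrt H$.

**Case $B\ge K\sqrt H$.** Take
$$b=\lfloor\min\{B/K,H/4\}\rfloor\ge\sqrt H/2,\qquad d=\big\lfloor10^{-5}\min\{b^{1/2}H^{1/4},H^{2/3}\}\big\rfloor .$$
For $H\ge H_0$ we have $d\ge1$. The left side of (3) is at most $3\cdot10^{-10}$, and the right side exceeds $e^{-19}>5\cdot10^{-9}$. Lemma 2 gives regret at least
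$$\kappa K\min\{(B/K)^{1/2}H^{1/4},H^{2/3}\}\ge\kappa\Psi(B).$$

**Case $1\le B<K\sqrt H$.** Put $z=(B\sqrt H/K)^{1/2}$. Since $H\ge K^2$, we have $1\le z\le\sqrt H$. Use Lemma 3 with $G=\sqrt H/2$ and
$$b=\lceil\min\{B,z\}/16\rceil,\qquad u=\min\{\lfloor B/b\rfloor,\lceil K/2\rceil\}.$$
Then $b\le\min\{B,z\}$, $4b\le G$, $ub\le B$ and $K-u+1\ge K/2$. Moreover,
$$uG\ge\tfrac14\min\{Kz^2/b,\ K\sqrt H\}\ge Kb/4 .$$
By (5), $\max\{R_{u-1},R_u\}\ge cKb/48\ge c\min\{KB,Kz\}/768$. Since $Kz=B^{1/2}(KT)^{1/4}$, the claim follows. □

### A.6 Proof of Theorem 3

Suppose $b$ and $G$ are as in Lemma 3, with $64\overline\gamma b\le G$. Take $u=\lceil cK/(32\overline\gamma)\rceil$, so that $K-u+1\ge K/2$ and $uG\ge2cKb$. Substitute $R_j\le A+\overline\gamma jb$ into (5). The terms without $A$ sum to at most
$$\frac{4\overline\gamma(u-1)}{cK}+\frac{8\overline\gamma b}G\le\frac14 .$$
The terms with $A$ sum to at most $8A/(cKb)$. Hence
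$$A\ge cKb/16.\tag{6}$$

For (b), apply (6) with $b=\lfloor(H/(128\overline\gamma))^{2/3}\rfloor$ and $G=H/(2\sqrt b)$.

For (a), let $\kappa_1\le1$ be a valid constant in Theorem 2. If $\gamma>\kappa_1/2$, then $\overline\gamma\le2\gamma/\kappa_1$. The claim follows from (6) with $b=\lfloor\sqrt H/(128\overline\gamma)\rfloor\ge1$ and $G=\sqrt H/2$.

If $\gamma\le\kappa_1/2$, put $y=\min\{\kappa_1/(2\gamma),H^{1/6}\}\ge1$ and $B=y^2\sqrt{KT}$. Then $\Psi(B)=y\sqrt{KT}$. The instances in Theorem 2 are linear-then-flat, so
$$A\ge(\kappa_1y-\gamma y^2)\sqrt{KT}\ge\tfrac12\kappa_1y\sqrt{KT}.$$
Since $H^{1/6}\sqrt{KT}=K^{1/3}T^{2/3}$, this proves (a). □

### A.7 Proof of Theorem 4

Put $h=\lfloor T/8\rfloor$, $b=\min\{\lfloor B\rfloor,h\}\ge B/16$ and $\alpha=4c/T$. Cluster 1 is the ramp $(\alpha,b)$, and the others are flat. The first $h$ requests come from cluster 1. Let $p$ be the probability that its state then exceeds $b/2$.

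If all remaining requests come from cluster 2, then cluster 1 has $\delta\ge c-\alpha h\ge c/2$. So $B^\star=0$, and the regret is at least $pcb/4$.

If all remaining requests come from cluster 1, then $B^\star=b$. With probability at least $1-p$ we have $X\ge h/2$. Lemma 1, with horizon $T$, gives regret at least $(1-p)cb/128$.

One of these two bounds is at least $cb/256$. □

## B Additional Algorithm Details and Proofs

Fix a warm cluster with $H\ge4$ requests. Smaller clusters cost $O(1)$ each. Convexity and the warm start give $xv(x)\le M(0)-M(x)\le g(x)$. By (1), $\delta(\lfloor H/2\rfloor)\ge0$. Together with $\delta(N^\star)\ge0$, this yields
$$N^\star\le H/2,\qquad v(N^\star)\le\frac2{H-N^\star-1}\le\frac8H.\tag{7}$$

### B.1 Confidence Events

Let $\mathcal E$ be the event that the following hold whenever the quantities are observed:

- $|S_x-x(\ell+c)|\le\sqrt{2\beta H}$ for every $x$;
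- for Algorithm 1, $|\widehat M_i-M(x_i)|\le\sqrt{2\beta/\sigma_i}$ for every completed pause;
- for the block rule, the average of $(H-n)(Y_n-M(n))$ over each completed block has absolute value at most $H\sqrt{2\beta/w}$.

The length of each pause is fixed before it starts. By the sub-Gaussian tail bound, each of the at most $2H$ inequalities fails with probability at most $2e^{-\beta}$. Since $r\le2H$, the complement of $\mathcal E$ contributes at most $8H^2e^{-\beta}\le8$ to the expected regret. We work on $\mathcal E$ from now on.

In Algorithm 1 we have $\rho_i\ge\gamma d\ge20\sqrt{\beta H}$, and therefore
$$|V_i-J(x_i)-ax_i|\le\sqrt{2\beta H}+\rho_i/2\le\rho_i.\tag{8}$$

### B.2 Pausing and Stopping

**Lemma 4 (Pauses).** *Algorithm 1 starts at most $1+\underline\gamma N$ pauses. Summing over these pauses,*
$$\sum_i\sigma_i\le\underline\gamma H,\qquad\sum_i\sigma_iv(x_i)\le16\gamma .$$
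*If it commits, then $\delta(N)\ge-\gamma$ and $v(N)\le12\overline\gamma/H$.*

*Proof.* Checkpoints are at least $d\ge1/\underline\gamma$ apart, which gives the count.

Suppose the stage with tilt $a$ ends at $x_i$. By (8), $J(x_i)+ax_i>J(x_j)+ax_j$ for some $j<i$. Since $\delta$ is nondecreasing, $\delta(x)>-a$ for all $x\ge x_i$.

Consequently, every checkpoint in the stage with tilt $a$ has $\delta(x_i)\ge-2a$. In the first stage this follows from $2a\ge H$. Pauses occur only at $x_i\le(H-1)/2$, where $H-x_i-1\ge H/4$. So (1) gives
$$v(x_i)\le4(2+2a)/H\le16\overline a/H .$$

Using $q\le37\Lambda/\underline\gamma$ and $\gamma=\underline\gamma\,\overline\gamma$,
$$W:=8\beta H^2\sum_{i\ge0}d_i^{-2}=\frac{32\beta H^2q}{3d^2}\le\gamma\overline\gamma H .$$
Every stage has $\overline a\ge\overline\gamma$. Hence $\sum_i\sigma_i\le W/\overline\gamma^2\le\underline\gamma H$ and $\sum_i\sigma_iv(x_i)\le16W/(\overline\gamma H)\le16\gamma$.

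If the algorithm commits because the last stage ends, then $\delta(N)>-\gamma$ and $v(N)\le4(2+\gamma)/H$. If it commits at $\lceil H/2\rceil$, then $\delta(N)\ge0$ by (7), and $v(N)\le1/N\le2/H$. □

**Lemma 5 (Overshoot).** *If $N>N^\star$, then*
$$J(N)-J^\star+\tfrac12\underline\gamma(N-N^\star)\le18\Lambda d+\tfrac12\underline\gamma N^\star .$$

*Proof.* The grid satisfies $x_i\ge q(d_i-d)$. Every checkpoint reached therefore has $d_i\le D:=d+N/q$.

Put $\Phi(x)=J(x)+\underline\gamma x$. On $[N^\star,H]$, its increments lie in $[0,3]$. Call one execution of step 1 a *move*, even if it is cut short. The part of a move above $N^\star$ raises $\Phi$ by at most $3D$.

Fix a stage, with tilt $a$. If it has no passed checkpoint at or above $N^\star$, at most one of its moves goes above $N^\star$.

Otherwise, let $x_j\le x_i$ be its first and last passed checkpoints at or above $N^\star$. Step 4 and (8) give
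$$J(x_i)-J(x_j)+a(x_i-x_j)\le2\rho_i+2\rho_j\le4\overline aD .$$
If $a\le1$, then $\Phi(x_i)-\Phi(x_j)\le4D$, because $a\ge\underline\gamma$. If $a>1$, then $J(x_i)\ge J(x_j)$ gives $x_i-x_j\le4D$, so $\Phi(x_i)-\Phi(x_j)\le12D$.

The only other moves of this stage that can go above $N^\star$ are the move into $x_j$ and one move after $x_i$. So each stage raises $\Phi$ by at most $18D$ above $N^\star$. There are at most $\Lambda$ stages, and thus
$$\Phi(N)-\Phi(N^\star)\le18\Lambda(d+N/q)\le18\Lambda d+\tfrac12\underline\gamma N .$$
Rearranging proves the lemma. □

### B.3 Proof of Theorem 5

**Part (a).** Put $Z=\max\{N,N^\star\}$. Let $P$ be the sum of $M(n_t)-M(Z)$ over all pause rounds. By convexity, for $x\le Z$,
$$M(x)-M(Z)\le\min\{1,\ N^\star v(x)+(Z-N^\star)v(N^\star)\}.$$
Pause $i$ has at most $\sigma_i+1$ rounds. Lemma 4 and (7) give
$$P\le1+\underline\gamma N+16\gamma N^\star+8\underline\gamma(Z-N^\star)\le1+17\gamma N^\star+9\underline\gamma(Z-N^\star).$$

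There are three cases.

- If $N\ge N^\star$, then (2) gives $r=J(N)-J^\star+P$. By Lemma 5, $r\le1+324\Lambda d+26\gamma N^\star$.
- If $N<N^\star$ and the algorithm commits, then $J(N)-J^\star\le\gamma N^\star$ by Lemma 4. By (2), $r\le\gamma N^\star+P\le1+18\gamma N^\star$.
- If $N<N^\star$ and the algorithm never commits, then every $m$ round is a pause round. Direct substitution gives $r=P-(N^\star-N)g(N^\star)\le P$.

So in every case $r\le1+324\Lambda d+26\gamma N^\star$. For $\gamma\ge1/T$,
$$\Lambda d=O\big(\log T+\gamma^{-1}\sqrt H\log^2T\big).$$
Summing over clusters and using $\sum_k\sqrt{T_k}\le\sqrt{KT}$ proves (a).

**Part (b).** If $w>H$, then $r\le2w$. Otherwise, let $\bar J_i$ be the average of $J$ over block $i$. On $\mathcal E$,
$$|\widehat J_i-\bar J_i|\le\sqrt{2\beta H}+H\sqrt{2\beta/w}\le3w .$$
Committing after block $i$ implies $\bar J_i>\bar J_j$ for some $j<i$. Since $J$ is nonincreasing on $[0,N^\star]$, we get $N\ge N^\star$. This also holds if the rule never commits, as then $N=H$.

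Let $j$ now be the first block whose states are all at least $N^\star$. Then $jw\le N^\star+2w$. If $N\le(j+1)w$, then $\delta\le2$ gives $J(N)\le J^\star+6w$.

Otherwise, let $i>j$ be the last complete block after which training continued, so that $N\le(i+1)w$. Then
$$J(N)\le\bar J_i+4w\le\bar J_j+16w\le J^\star+20w .$$
There are no pauses, so $r=J(N)-J^\star\le20w$. Finally, the Hölder and Jensen inequalities give
$$\sum_kT_k^{2/3}\ln^{1/3}(T_k+2)\le T^{2/3}\big(K\ln(2+T/K)\big)^{1/3}.$$

**Part (c).** Let $N^\star$ be the optimum for the true count $H$. Since $J^\star\ge HM(N^\star)$,
$$r\le\sum_t\big(\mu_t-M(N^\star)\big)_+ .\tag{9}$$
The summands are nonnegative, so we may let the last epoch run to completion.

Consider an epoch of length $H_e$ that starts at state $y$. It begins at the cluster's $H_e$th request, so $H_e\le H$. Epochs with $H_e<4$ cost $O(1)$.

The shifted curve $M(y+\cdot)$ is warm, and its optimum for horizon $H_e$ is at most $N^\star$. This is immediate if $N^\star\ge H_e$. Otherwise it follows from
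$$g(y+N^\star)-(H_e-N^\star-1)v(y+N^\star)\ge\delta(N^\star)\ge0 .$$
Let $\Lambda_e$ and $d_e$ be the epoch's values of $\Lambda$ and $d$. Since $\underline\gamma=1$, Lemma 5 bounds the epoch's number of updates by $N_e\le2N^\star+36\Lambda_ed_e$.

An $F$ round contributes at most $2$ to (9). An $m$ round at state $n$ contributes at most $\min\{1,N^\star v(n)\}$. By Lemma 4, on its confidence event the epoch contributes at most
$$2N_e+(1+N_e)+16\gamma N^\star+12\gamma N^\star=O(\gamma N^\star+\Lambda_ed_e).$$
Failure of that event adds $O(1)$ in expectation. There are $O(\log T)$ epochs, and $\sum_e\sqrt{H_e}=O(\sqrt H)$. Summing over epochs and clusters proves (c). □

### B.4 Proof of Corollary 1

Item 1 follows from Theorems 1 and 5(b).

For item 2, the lower bound is Theorem 2. For the upper bound, use whichever of the following three rules has the best guarantee.

- Train on the first $\lfloor B\rfloor$ requests of each cluster and then commit. This gives $N\ge N^\star$, so $\mathrm{Reg}\le2KB$ because $\delta\le2$.
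- Run Algorithm 1 with $\gamma=(\sqrt{KT}/B)^{1/2}\log T$. Since $K\le(KT)^{1/4}$, this gives $O(B^{1/2}(KT)^{1/4}\log T)$.
- Run the block rule.

For item 3, run Algorithm 1 with parameter $\gamma/26$ if $\gamma\ge(T/K)^{-1/6}$, noting that $K\le\sqrt{KT}/\gamma$. Otherwise run the block rule.

For item 4, the first rule above needs no knowledge of traffic. Theorem 5(c) with $\gamma=\max\{1,(\sqrt{KT}/B)^{1/2}\}$ gives $\widetilde O(B+B^{1/2}(KT)^{1/4})$. The lower bound follows from Theorems 2 and 4. Indeed, if the third term of $\Psi(B)$ is the smallest, then $B\ge\sqrt{KT}$, and so $B\ge B^{1/2}(KT)^{1/4}$. □
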